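# Weisfeiler and Leman Count Their Loops: The Exact Homomorphism Expressivity of the Loopy Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paolino, Maskey, Welke and Kutyniok (2024) introduced the $r$-loopy Weisfeiler-Leman test ($r$-ℓWL). They stated that it counts homomorphisms from all cactus graphs with cycles of length at most $r+2$, and asked for the maximal class that it counts. We determine this class for every $r$: it consists of the cactus graphs with cycles of length at most $\min\{r+2,5\}$. Their theorem is therefore tight for $r\le3$ and false for $r\ge4$. We also determine the maximal class for the stronger variant of the test used in their proof. The class they proposed turns out to be exactly right, at every $r$, for two other tasks: counting homomorphisms that are injective on each block, and counting all homomorphisms up to a constant factor.

## 1 Introduction

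Message passing neural networks separate no more graphs than the Weisfeiler-Leman test 1-WL (Xu et al., 2019; Morris et al., 2019). In particular, they cannot count cycles, which matter in molecular data. Higher-order networks can, but they do not exploit sparsity.

The test $r$-ℓWL of Paolino et al. (2024) is a local alternative, in which a node aggregates over the simple cycles of length at most $r+2$ through it. Their main theorem (Theorem 2) states that $r$-ℓWL determines $\hom(F,\cdot)$ for every $F$ in $\mathcal M^{r+2}$, the class of cactus graphs whose cycles have at most $r+2$ vertices. Their appendix extends the statement to fan cacti, for a variant that we call $r$-ℓWL⁺. They leave open the problem of finding the maximal countable class. We solve this problem, and the solution corrects their theorem.

**Main Contributions.** For every $r\ge0$ and every graph $F$, we prove the following equivalences.

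| $r$-ℓWL determines | if and only if | |
|---|---|---|
| the number of homomorphisms from $F$ that are injective on each block | $F\in\mathcal M^{r+2}$ | Theorem 1 |
| $\hom(F,\cdot)$ exactly | $F\in\mathcal M^{\min\{r+2,5\}}$ | Theorem 2 |
| $\hom(F,\cdot)$ up to a constant factor | $F\in\mathcal M^{r+2}$ | Theorem 3 |

Theorem 2 also gives the exact class for $r$-ℓWL⁺. That class stops growing at $r=4$, and it does not contain two hexagons sharing a vertex. Theorem 1 is more general than the first row: it decides, for both tests, which linear combinations of homomorphism or subgraph counts are determined.

## 2 Related Work

Homomorphism counts form a complete graph invariant (Lovász, 1967), and counts from graphs of bounded treewidth characterize the WL hierarchy (Dvořák, 2010; Dell et al., 2018). Barceló et al. (2021) use such counts as node features. Zhang et al. (2024) compute the maximal countable classes of several architectures.

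The closest models are the deep homomorphism networks of Maehara and NT (2024). They aggregate over all homomorphisms from rooted patterns, and are characterized by counts from graphs glued together from those patterns. Luo and Virtema (2026) and ten Cate et al. (2026) study aggregation over embeddings. The latter show that the two kinds of aggregation are equally strong when the patterns may be changed. For $r$-ℓWL the patterns are fixed, and the difference matters. Our Proposition 1 is the analogue for embeddings of the results of Dvořák and of Maehara and NT, with the same kind of proof.

Upper bounds on countable classes usually rest on the construction of Cai et al. (1992). Roberson (2022), Neuen (2024) and Neuen and Seppelt (2026) treat, respectively, bounded circumference, bounded treewidth and cactus graphs: counts from these classes determine no further homomorphism counts. For $r\le3$, these results and Proposition 1 give another route to Theorem 2 i). Neuen (2024) and Lanzinger and Barceló (2024) characterize the subgraph counts and motif parameters determined by $k$-WL, using the homomorphism basis of Curticapean et al. (2017). Theorem 1 has the same form but needs a different basis.

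Our proofs borrow four classical devices: covers of large girth from finite quotients of free groups, sign twists in the spirit of Cai et al. (1992), loop erasure (Lawler, 1980), and iterated differences as in the easier Waring problem (Wright, 1934).

## 3 Preliminaries

Graphs are finite, simple and uncolored. We write $|F|$, $e(F)$ and $\operatorname{cc}(F)$ for the numbers of vertices, edges and components of $F$. An *embedding* is an injective homomorphism. The numbers of homomorphisms and embeddings from $F$ to $G$ are $\hom(F,G)$ and $\operatorname{sub}(F,G)$. A *cactus* is a graph in which no edge lies on two cycles.

### 3.1 Graph Invariants and Counting

**Definition 1.** A graph invariant $\zeta$ *determines* a function $p$ if $\zeta(G)=\zeta(H)$ implies $p(G)=p(H)$. It *homomorphism-counts* $F$ if it determines $\hom(F,\cdot)$, and *subgraph-counts* $F$ if it determines $\operatorname{sub}(F,\cdot)$. It *approximately homomorphism-counts* $F$, with factor $C$, if $\zeta(G)=\zeta(H)$ implies $\hom(F,G)\le C\hom(F,H)$.

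### 3.2 Blocks

A *block* is $K_2$ or a 2-connected graph. The blocks of $F$ are its maximal subgraphs of this kind. Joining each block to its vertices gives the *block forest* of $F$, and hence

$$|F|=\operatorname{cc}(F)+\sum_{B}(|B|-1).\tag{1}$$

Let $B$ be a block and $x$ another node in the same tree of this forest. The *gate* $g_B(x)$ is the vertex that follows $B$ on the path to $x$.

**Definition 2.** A homomorphism from $F$ to $G$ is *block-injective* if it is injective on every block of $F$. The number of such homomorphisms is $\operatorname{blk}(F,G)$.

A *motif parameter* is a finite linear combination of the linearly independent functions $\operatorname{sub}(F,\cdot)$. Homomorphism counts are examples. The function $\operatorname{blk}(F,\cdot)$ equals $\operatorname{sub}(F,\cdot)$ plus embedding counts of graphs with fewer vertices. So the functions $\operatorname{blk}(F,\cdot)$, one for each isomorphism type, also form a basis of the motif parameters.

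## 4 Loopy Weisfeiler-Leman Algorithms

Let $\mathcal N_q(v)$ be the set of sequences $\mathbf p=(p_1,\dots,p_{q+1})$ that form a simple path in $G-v$ with both ends adjacent to $v$.

**Definition 3** (Paolino et al., 2024). Starting from a constant coloring, $r$-ℓWL recolors $v$ by its current color together with the multisets of color sequences of the paths in $\mathcal N_0(v),\dots,\mathcal N_r(v)$. The variant $r$-ℓWL⁺, from their Appendix G, also records which vertices of each path are adjacent to $v$, and the multiset of colors of the non-neighbors of $v$.

Two graphs are *equivalent* if their color histograms agree in every round. We treat both tests in one framework.

**Definition 4.** Let $\mathcal B$ be a finite set of rooted blocks, taken up to isomorphism. The test $\mathcal B$-WL recolors $v$ by $c^{(t)}(v)$ together with the multisets
$$\{\!\{\,c^{(t)}\circ\varphi \mid \varphi:B\to G\text{ an embedding},\ \varphi(b)=v\,\}\!\},\qquad (B,b)\in\mathcal B .$$
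A connected rooted graph $(F,s)$ is *admissible* if $(B,g_B(s))\in\mathcal B$ for all its blocks $B$. The class $\mathcal T(\mathcal B)$ consists of the graphs in which every component has an admissible root.

A *fan* is a rooted cycle with any set of chords at the root. Fans are outerplanar and Hamiltonian. Let $\mathcal C_r$ consist of the rooted edge and the rooted cycles on at most $r+2$ vertices. Let $\mathcal F_r$ consist of the rooted edge and the fans on at most $r+2$ vertices. Then $\mathcal T(\mathcal C_r)=\mathcal M^{r+2}$, and $\mathcal T(\mathcal F_r)$ is the class of *fan $(r+2)$-cacti*.

For $q\geq1$, a path in $\mathcal N_q(v)$ is an embedding of $C_{q+2}$ rooted at $v$. So $r$-ℓWL is $\mathcal C_r$-WL.

Similarly, $r$-ℓWL⁺ and $\mathcal F_r$-WL separate the same graphs. For each color sequence, the first counts the paths with exactly a given set of chords at $v$, and the second counts those with at least that set. These numbers determine each other by inclusion-exclusion. The non-neighbors add only the color histogram, which is the same in two graphs until they are separated.

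## 5 Expressivity of $r$-ℓWL

All proofs are in the appendix.

### 5.1 Isomorphism Expressivity

Block-injective counts describe exactly which graphs are separated.

**Proposition 1.** *Two graphs $G,H$ are $\mathcal B$-WL equivalent if and only if $\operatorname{blk}(F,G)=\operatorname{blk}(F,H)$ for all $F\in\mathcal T(\mathcal B)$.*

### 5.2 Motif and Subgraph Expressivity

Proposition 1 leaves open whether other motif parameters depend on these counts in some nonlinear way. The next theorem rules this out.

**Theorem 1.** *Let $p=\sum_F a_F\operatorname{blk}(F,\cdot)$ be a finite sum over pairwise non-isomorphic graphs. Then $\mathcal B$-WL determines $p$ if and only if $a_F=0$ for all $F\notin\mathcal T(\mathcal B)$.*

**Corollary 1.** *The path on $n$ vertices is subgraph-counted by $r$-ℓWL if and only if $n\le\min\{r+3,5\}$, and by $r$-ℓWL⁺ if and only if $n\le\min\{r+3,6\}$.*

### 5.3 Homomorphism Expressivity

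For $k\ge4$, let $D_k$ be the cycle $C_{k-1}$ with a further vertex joined to two consecutive cycle vertices. Thus $D_4$ is the diamond and $D_5$ is the house. Put
$$\mathcal E=\{K_2,C_3,C_4,C_5,C_6,D_4,D_5,D_6\}.$$

**Theorem 2.** *Let $r\ge0$ and let $F$ be any graph.*

*i) $r$-ℓWL homomorphism-counts $F$ if and only if $F\in\mathcal M^{\min\{r+2,5\}}$.*

*ii) $r$-ℓWL⁺ homomorphism-counts $F$ if and only if all blocks of $F$ have at most $r+2$ vertices, and every component with an edge has a block $B_0\in\mathcal E$ such that each of its other blocks $B$ is*

- *one of $K_2,C_3,C_4,C_5$, or*
- *a diamond in which $g_B(B_0)$ has degree three.*

**Corollary 2.**

*i) Each of the two tests homomorphism-counts all of $\mathcal M^{r+2}$ if and only if $r\le3$. Neither counts two hexagons sharing a vertex, for any $r$.*

*ii) $r$-ℓWL⁺ homomorphism-counts all fan $(r+2)$-cacti if and only if $r\le2$. It never counts the fan with five vertices and two chords.*

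*iii) For $\ell\ge7$ and all $r$, the function $\hom(C_\ell,\cdot)$ remains undetermined even if each path $\mathbf p$ is labeled with all adjacencies among $v,p_1,\dots,p_{q+1}$.*

Example 1 in Appendix D gives a concrete pair of equivalent 20-regular graphs with different numbers of closed 6-walks.

The gap in the proof of Paolino et al. (2024) lies in the lemma of their Appendix G that expresses bag isomorphisms through unfolding trees. It takes the image of a cycle under a bag isomorphism to be a simple cycle. Such a map is injective only on bags of at most three vertices, so the image may repeat vertices.

The number of homomorphisms from two hexagons sharing a vertex is the sum of the squared rooted $C_6$-counts. Hence, for $r\ge4$, the tests do not subsume networks that receive the rooted homomorphism counts of $C_3,\dots,C_{r+2}$ as features. The results of Paolino et al. on subgraph counts of cycles, and their separations from $k$-WL and from Subgraph GNNs, are not affected.

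### 5.4 Approximate Homomorphism Expressivity

Exact counting stops improving at $r=3$. Approximate counting improves at every level, and it recovers precisely the class proposed by Paolino et al.

**Theorem 3.** *Let $r\ge0$. If $F\in\mathcal M^{r+2}$, then $r$-ℓWL approximately homomorphism-counts $F$ with factor $4^{e(F)}$. If $F\notin\mathcal M^{r+2}$, it does not do so with any factor.*

For $r\ge4$ the factor must be exponential in $e(F)$ in the worst case. Indeed, taking $j$ disjoint copies of $C_6$ raises the ratio in Example 1 to the power $j$.

## 6 Conclusion

We determined the maximal homomorphism-countable classes of both loopy hierarchies. The tests count block-injective homomorphisms from cacti and fan cacti. These counts give the order of magnitude of the homomorphism counts of all cacti with cycles of length at most $r+2$, but exact values only for the graphs in Theorem 2. Two questions remain open: which graphs $r$-ℓWL⁺ counts approximately, and how small the counterexamples can be. Our constructions give no useful bound on their order.

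# Appendix

## A Preparation for Proofs

### A.1 Choosing a Root

Suppose that some pairs $(B,b)$ are *marked*, where $B$ is a block of $F$ and $b\in V(B)$. Two distinct blocks $B,B'$ of one component *clash* if both $(B,g_B(B'))$ and $(B',g_{B'}(B))$ are marked.

**Lemma 1.** *A connected graph with an edge has no clash if and only if it has a block $B_0$ such that $(B,g_B(B_0))$ is unmarked for all $B\ne B_0$.*

*Proof.* We have $g_B(x)=g_B(x')$ unless $B$ lies on the path from $x$ to $x'$.

Suppose that $B_0$ exists and that $B,B'$ clash. Then $B$ lies on the path from $B_0$ to $B'$, and $B'$ lies on the path from $B_0$ to $B$. This is impossible for $B\neq B'$.

Conversely, suppose there is no clash. Let $M(A)$ be the set of blocks $B\ne A$ with $(B,g_B(A))$ marked, and choose $B_0$ to minimize $|M(B_0)|$. Suppose $B_1\in M(B_0)$. No block in $M(B_1)$ lies on the path from $B_1$ to $B_0$, since it would clash with $B_1$. Hence $M(B_1)\subseteq M(B_0)\setminus\{B_1\}$, a contradiction. ∎

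Now mark the pairs outside $\mathcal B$. For $s\in V(B_0)$ and $B\ne B_0$ we have $g_B(s)=g_B(B_0)$. Lemma 1 therefore gives the following.

**Lemma 2.** *A graph lies in $\mathcal T(\mathcal B)$ if and only if each of its blocks occurs in $\mathcal B$ with some root, and no two of its blocks clash.*

### A.2 Graphs with Prescribed Local Counts

Fix an integer $m\ge3$ that bounds the orders of all patterns under discussion, including those in $\mathcal B$. Fix also a finite set $\Omega$. A *typed graph* is a graph $X$ with a map $\alpha:V(X)\to\Omega$. Types are only a tool, and the tests do not see them.

A *weight system* $Y$ assigns a rational number to each isomorphism type of typed block on at most $m$ vertices. A typed graph $(X,\alpha)$ gives a weight system $Y^{X,\alpha}$, whose value at $(B,\beta)$ is the number of type-preserving embeddings of $(B,\beta)$ into $(X,\alpha)$.

A typed graph $G$ *realizes* $Y$ if the following holds for every such $(B,\beta)$, every $b\in V(B)$ and every vertex $v$ of type $\beta(b)$: exactly $Y(B,\beta)$ type-preserving embeddings send $b$ to $v$. If $G$ has $N$ vertices of each type and $|F|\le m$, then

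$$\operatorname{blk}(F,G)=N^{\operatorname{cc}(F)}Z_F(Y),\qquad Z_F(Y)=\sum_{\beta:V(F)\to\Omega}\ \prod_{B\text{ block of }F}Y(B,\beta|_B).\tag{2}$$

To see this, fix $\beta$, place one vertex of each component, and extend the map block by block.

**Lemma 3.** *For every finite list of typed graphs $(X_j,\alpha_j)$ there is an $N_0$ with the following property. For each positive multiple $N$ of $N_0$, the system $\sum_jY^{X_j,\alpha_j}$ is realized by a graph with $N$ vertices of each type.*

*Proof.* Take the free group on letters $x_{j,u}$ with $u\in V(X_j)$. Free groups are residually finite, so it has a finite quotient $\Gamma$ in which no nonempty reduced word of length at most $2m$ is trivial.

The vertex set is $\Omega\times\Gamma$. For each $j$ and each $\gamma\in\Gamma$, insert a copy of $X_j$, called a *piece*, in which the role of $u$ is played by $(\alpha_j(u),\gamma x_{j,u})$. Each vertex of type $\alpha_j(u)$ plays the role $(j,u)$ in exactly one piece.

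Moving within a piece from role $u$ to role $u'\ne u$ multiplies the second coordinate by $x_{j,u}^{-1}x_{j,u'}$. Consider a nonempty sequence of at most $m$ moves in which consecutive moves use different pieces. Its word is reduced, because a cancellation would make one vertex play the same role in two pieces. So the sequence does not return to its start.

It follows that the vertices of a piece are distinct, that two pieces share at most one vertex, and that every cycle of length at most $m$ lies in one piece. Any two edges of a 2-connected graph lie on a common cycle. Hence each embedded block on at most $m$ vertices lies in exactly one piece.

The type-preserving embeddings with $b\mapsto v$ can now be sorted by the role that $v$ plays in this piece. Every role of type $\beta(b)$ occurs once at $v$, so their number is $\sum_jY^{X_j,\alpha_j}(B,\beta)$. Put $N_0=|\Gamma|$, and take disjoint copies for its multiples. ∎

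Call $G$ *uniform with profile* $y=(y_B)$ if, for every block $B$ on at most $m$ vertices and all $b\in V(B)$, $v\in V(G)$, exactly $y_B$ embeddings send $b$ to $v$. This is the case of a single type. Lemma 3 produces uniform graphs in two ways.

- **(U1)** Any list of graphs $X_j$ gives the profile $y_B=\sum_j\operatorname{sub}(B,X_j)$. Take $|\Omega|=1$.
- **(U2)** Any list of vertex-transitive graphs $X_j$ gives the profile $y_B=\sum_j\operatorname{sub}(B,X_j)/|X_j|$. Take $|\Omega|$ divisible by all $|X_j|$. For each $j$, use $|\Omega|/|X_j|$ typed copies of $X_j$ that together carry each type once, and then forget the types.

We always give two uniform graphs the same order by taking disjoint copies. If their profiles agree on the blocks occurring in $\mathcal B$, then all their vertices receive the same color in every round, so the graphs are $\mathcal B$-WL equivalent.

### A.3 Expanding Homomorphism Counts

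A *partition of $F$* is a partition $\pi$ of $V(F)$ into independent sets. Its quotient $F/\pi$ is taken without parallel edges, and its *rank* is $|F|-|F/\pi|$. We write $0$ for the partition into singletons, and $ab$ or $ab|cd$ for partitions whose only other parts are the displayed pairs.

Write $\sigma\preceq\pi$ if $\sigma$ refines $\pi$ and the map $F/\sigma\to F/\pi$ is block-injective. Then $\operatorname{blk}(F/\sigma,G)$ counts the homomorphisms $h:F\to G$ with $\sigma\preceq\ker h$.

For a block $B$, define integers $\kappa_B(\pi)$ recursively by $\sum_{\sigma\preceq\pi}\kappa_B(\sigma)=1$. In a block, $0\preceq\pi$ holds only for $\pi=0$. Therefore

$$\kappa_B(\pi)=\begin{cases}1&\text{if $\pi$ has rank at most one},\\ 1-\#\{\sigma\preceq\pi \text{ of rank one}\}&\text{if $\pi$ has rank two}.\end{cases}\tag{3}$$

Let $\boldsymbol\sigma=(\sigma_B)$ consist of one partition for each block of $F$, and let $F/\boldsymbol\sigma$ result from all these identifications. The graph $F$ can be built by adding blocks that each meet the earlier ones in at most one vertex. The graph $F/\boldsymbol\sigma$ is built in the same way from the graphs $B/\sigma_B$, so its blocks are exactly their blocks. Consequently, $\operatorname{blk}(F/\boldsymbol\sigma,G)$ counts the homomorphisms $h:F\to G$ with $\sigma_B\preceq\ker(h|_B)$ for all $B$. This gives

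$$\hom(F,\cdot)=\sum_{\boldsymbol\sigma}\Big(\prod_B\kappa_B(\sigma_B)\Big)\operatorname{blk}(F/\boldsymbol\sigma,\cdot),\tag{4}$$

since each $h$ has total weight one on the right.

Take one variable $y_Q$ for each isomorphism type of block, and put
$$W_B(y)=\sum_\sigma\kappa_B(\sigma)\prod_{Q\text{ block of }B/\sigma}y_Q .$$
By (2) and (4), a uniform graph $G$ with profile $y$ satisfies

$$\hom(F,G)=|G|^{\operatorname{cc}(F)}\prod_{B\text{ block of }F}W_B(y).\tag{5}$$

## B Appendix for Section 5.1

*Proof of Proposition 1.* Work in the disjoint union $G\sqcup H$. For admissible $(F,s)$, let $f_{F,s}(v)$ count the block-injective homomorphisms with $s\mapsto v$.

Admissible graphs are generated from a single vertex by two operations. The first identifies the roots of two admissible graphs, and it multiplies their functions. The second takes $(B,b)\in\mathcal B$ and attaches an admissible graph, with function $f_u$, at each vertex $u\ne b$. It produces the function

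$$v\mapsto\sum_{\substack{\varphi\text{ embedding of }B\\ \varphi(b)=v}}\ \prod_{u\ne b}f_u(\varphi(u)).\tag{6}$$

If the $f_u$ depend only on $c^{(t)}$, then (6) depends only on $c^{(t+1)}$. So each $f_{F,s}$ depends only on some $c^{(t)}$. Summing over vertices and multiplying over the components of $F$ proves the forward implication.

For the converse, let $\mathcal A$ be the linear span of the functions $f_{F,s}$. It contains the constants and is closed under products and under (6). Suppose that it contains the indicator functions of the classes of $c^{(t)}$. By (6), it then contains the multiplicity of each color tuple in Definition 4, as a function of $v$. By polynomial interpolation, it contains the indicator functions of the classes of $c^{(t+1)}$. If the counts agree, every function in $\mathcal A$ has the same sum over $G$ as over $H$. Hence all histograms agree. ∎

## C Appendix for Section 5.2

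*Proof of Theorem 1.* Sufficiency follows from Proposition 1. Suppose that $p$ is determined, and let $F_0\notin\mathcal T(\mathcal B)$ occur in the sum. We show that $a_{F_0}=0$.

Let $F^\circ$ denote $F$ without its $i(F)$ isolated vertices. Put $U=V(F_0^\circ)$ and $\Omega=U\times\{\pm1\}$, and write typings as pairs $(\beta,\varepsilon)$. Call a weight system $Y$ *flat* if $Y(B,\beta,\varepsilon)$ does not depend on $\varepsilon$. Call a weight system $E$ *hidden* if
$$\sum_{\varepsilon:\ \varepsilon(b)=\delta}E(B,\beta,\varepsilon)=0\qquad\text{for all }(B,b)\in\mathcal B,\text{ all }\beta,\text{ and }\delta=\pm1 .$$

**Step 1: hidden changes preserve equivalence.** Let $Y$ be flat and $E$ hidden. Suppose that $G$ and $H$ realize $Y$ and $Y+E$, with $N$ vertices of each type. Fix $(B,b)\in\mathcal B$ and $\beta$, and consider the embeddings with $U$-types $\beta$ that send $b$ to a given vertex of type $(\beta(b),\delta)$. Their number is the same in both graphs and for both signs $\delta$.

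By induction, the color of a vertex is a function of its $U$-type, and it is the same function in both graphs. So $G$ and $H$ are equivalent. They remain so if we pad both with isolated vertices to order $z$. By (2), the quantity
$$\Phi(z,N,Y,E)=\sum_Fa_F\,z^{i(F)}N^{\operatorname{cc}(F^\circ)}\big(Z_{F^\circ}(Y+E)-Z_{F^\circ}(Y)\big)$$
is then zero.

**Step 2: $\Phi$ vanishes for all flat $Y$ and hidden $E$.** Consider the systems $Y^{B,\alpha}$, one for each isomorphism type of typed block on at most $m$ vertices. They form a basis of all weight systems, because their matrix is triangular with positive diagonal when ordered by the number of edges.

Let $Y^0=\sum_B\sum_\alpha Y^{B,\alpha}$, summed over the isomorphism types of these blocks $B$ and over all typings $\alpha$. Its coordinates in the basis are positive integers. It is flat, since its value on any typing of $B'$ is $\sum_B\operatorname{sub}(B',B)|\Omega|^{|B|-|B'|}$.

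Let $Y$ be flat and $E$ hidden. Let $t$ be a positive multiple of the denominators of their coordinates. For all large integers $s$, both $sY^0+tY$ and $sY^0+tY+tE$ have nonnegative integer coordinates. Lemma 3 and Step 1 give
$$\Phi(z,N,sY^0+tY,tE)=0$$
for infinitely many $N$, and for all large $z$ given $N$. The left side is a polynomial in $z,N,s,t$. Considering the variables in this order shows that it vanishes identically. Now put $s=0$ and $t=1$.

**Step 3: isolating $F_0$.** By Lemma 2, the block forest of $F_0$ has a path $A_1,w_1,A_2,\dots,w_{q-1},A_q$ of one of two kinds:

- $q=1$, and $A_1$ occurs in $\mathcal B$ with no root;
- $q\ge2$, and neither $(A_1,w_1)$ nor $(A_q,w_{q-1})$ lies in $\mathcal B$.

For a block $A$ on this path, let $S_A$ be the set of its neighbors on the path. For the other blocks of $F_0$, let $S_A=\emptyset$. Define weight systems
$$J_A(B,\beta,\varepsilon)=\begin{cases}\prod_{u\in\beta^{-1}(S_A)}\varepsilon(u)&\text{if $\beta$ is an isomorphism from $B$ onto $A$},\\0&\text{otherwise}.\end{cases}$$
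If $A$ is off the path, then $J_A$ is flat. If $A$ is on the path and $(A,a)\in\mathcal B$, then $S_A$ contains a vertex other than $a$. Summing over the sign of that vertex shows that $J_A$ is hidden.

Apply Step 2 to $Y=\sum_{A\text{ off the path}}t_AJ_A$ and $E=\sum_{A\text{ on the path}}t_AJ_A$, with arbitrary rational $t_A$. Extract from $\Phi$ the coefficient of
$$z^{i(F_0)}N^{\operatorname{cc}(F_0^\circ)}\prod_At_A .$$
The terms $Z_{F^\circ}(Y)$ contribute nothing, since they lack $t_{A_1}$.

A typing $(\beta,\varepsilon)$ of $F^\circ$ contributes only if $i(F)=i(F_0)$, $\operatorname{cc}(F^\circ)=\operatorname{cc}(F_0^\circ)$, and $\beta$ maps the blocks of $F^\circ$ isomorphically onto the blocks of $F_0^\circ$, using each once. Then $\beta$ is surjective on vertices and edges, and $|F^\circ|=|F_0^\circ|$ by (1). So $\beta$ is an isomorphism and $F\cong F_0$.

Each $w_j$ lies in exactly two sets $S_A$, so the signs multiply to one. The coefficient is therefore $a_{F_0}2^{|U|}|\operatorname{Aut}(F_0^\circ)|$, and $a_{F_0}=0$. ∎

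*Proof of Corollary 1.* Let $P$ be the path $u_1\dots u_n$. Define $\mu$ by $\sum_{\sigma\preceq\pi}\mu(\sigma)=[\pi=0]$, so that $\operatorname{sub}(P,\cdot)=\sum_\sigma\mu(\sigma)\operatorname{blk}(P/\sigma,\cdot)$. Proper quotients of $P$ have at most $n-1$ vertices and at most $n-1$ edges. A connected graph with at most five edges is a cactus or the diamond. This proves sufficiency.

Here $0\preceq\pi$ for all $\pi$, so $\mu=-1$ in rank one. For $n\ge4$, the cycle $C_{n-1}$ thus has a nonzero coefficient, which forces $n\le r+3$.

Let $n\ge6$, and let $\pi$ have rank two with $P/\pi$ 2-connected. Both ends of $P$ must be merged with other vertices. They lie in different parts, since rank-one quotients of a cycle have a cut vertex. So $\pi=u_1u_j|u_iu_n$, and $i<j$ because there is no cut vertex. Both rank-one refinements are $\preceq\pi$, so $\mu(\pi)=1$. Hence such terms do not cancel.

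The choice $i=3$, $j=n-2$ gives two vertices joined by paths of lengths $2,2,n-5$. This graph is not a cactus, and for $n\ge7$ it is not Hamiltonian. Apply Theorem 1. ∎

## D Appendix on Homomorphism Counting and Section 5.3

By Theorem 1, we must decide when all terms of (4) outside $\mathcal T(\mathcal B)$ cancel. We first treat single blocks and then their interaction.

### D.1 The Possible Blocks

If $B$ is $C_\ell$ or $D_{\ell+1}$, let $C$ be its defining $\ell$-cycle and $w$ the further vertex, if there is one. A partition $ab|cd$ is a *crossing* if $a,c,b,d$ lie on $C$ in this cyclic order.

**Lemma 4.** *Let $B$ be $C_\ell$ or $D_{\ell+1}$ with $\ell\ge4$. Let $\pi$ have rank two, and suppose that $B/\pi$ is a block. Then $\kappa_B(\pi)=-1$ if $\pi$ is a crossing, and $\kappa_B(\pi)=0$ otherwise.*

*Proof.* Deleting an independent set of three vertices disconnects $B$. So $\pi$ has no part of size three, and we may write $\pi=ab|cd$ with $a,b\in V(C)$.

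The graph $B-\{a,b\}$ has two components. The vertices $c,d$ lie in different ones, since otherwise $B/\pi$ has a cut vertex. Thus no block of $B/ab$ contains both $c$ and $d$, which means $ab\preceq\pi$.

If $c,d\in V(C)$, then $\pi$ is a crossing, and $cd\preceq\pi$ by symmetry. If $w\in\{c,d\}$, then $C$ spans $B/cd$. That graph is then a block, so $cd\not\preceq\pi$. Now use (3). ∎

**Lemma 5.** *Suppose that $\mathcal B$-WL homomorphism-counts $F$. Let $B$ be a block of $F$, and let $Q$ be a block with $\sum_{\sigma:\,B/\sigma\cong Q}\kappa_B(\sigma)\ne0$. Then $Q$ occurs in $\mathcal B$ with some root. In particular, $B$ does.*

*Proof.* Apply to (4) the linear map that sends $\operatorname{blk}(F',\cdot)$ to the product of the variables of the blocks of $F'$. The result is $\prod_BW_B$. By Theorem 1, this polynomial involves only variables of blocks occurring in $\mathcal B$.

Each factor $W_B$ is nonzero, as it contains $y_B$ with coefficient one. Degrees in each variable add under multiplication, so each factor also involves only these variables. The sum in the statement is the coefficient of the monomial $y_Q$ in $W_B$. ∎

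**Lemma 6.** *If $r$-ℓWL homomorphism-counts $F$, then $F\in\mathcal M^{\min\{r+2,5\}}$. If $r$-ℓWL⁺ does, then every block of $F$ lies in $\mathcal E$ and has at most $r+2$ vertices.*

*Proof.* By Lemma 5, every block $B$ of $F$ occurs in $\mathcal C_r$, respectively $\mathcal F_r$. In each case to be excluded, we find a forbidden $Q$ for Lemma 5.

Let $B$ be $C_\ell$ or $D_{\ell+1}$ with $\ell\ge6$. Take a crossing that cuts $C$ into arcs of lengths $1,2,2,\ell-5$. If $w$ exists, let the first arc join its neighbors. The quotient $Q$ consists of two vertices joined by internally disjoint paths, and it is a block. Its total coefficient is negative by Lemma 4.

For $B=C_6$, the graph $Q$ is the diamond, which does not occur in $\mathcal C_r$. In all other cases at least three of the paths have inner vertices. Then $Q$ is not Hamiltonian, so it occurs in neither $\mathcal C_r$ nor $\mathcal F_r$.

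Now let $B$ be a fan that is neither a cycle nor some $D_k$. Let $p_1\dots p_k$ be the path left after deleting its root. Either $B$ has at least two chords, or it has a single chord, ending at some $p_j$ with $3\le j\le k-2$. The block $Q=B/p_1p_k$ contains a subdivision of $K_4$ in the first case and of $K_{2,3}$ in the second. So $Q$ is not outerplanar. Its total coefficient is positive by (3). ∎

### D.2 Defects

In this subsection, admissibility refers to $\mathcal F_r$, and $B\in\mathcal E$ has at most $r+2$ vertices. The *defect* $d(B,b)$ is the least rank of a partition $\sigma$ such that $\kappa_B(\sigma)\ne0$ and $B/\sigma$, rooted at the image of $b$, is not admissible. It is $\infty$ if there is no such partition.

**Lemma 7.** *If $\kappa_B(\sigma)\ne0$, then $B/\sigma\in\mathcal T(\mathcal F_r)$. The defects are as follows.*

| $B$ | $b$ | $d(B,b)$ |
|---|---|---|
| $K_2,C_3,C_4,C_5$ | any | $\infty$ |
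| $D_4$ | degree three | $\infty$ |
| $D_4,D_5,D_6$ | degree two | $0$ |
| $D_5,D_6$ | degree three | $1$ |
| $C_6$ | any | $2$ |

*Every partition attaining a finite defect has coefficient $-1$ if $B=C_6$, and $+1$ otherwise.*

*Proof.* The first claim is clear in rank zero. In rank one, merging two vertices of $C$ turns $C$ into a cactus, and $w$, if present, is attached to an edge of it. So all blocks are edges or cycles, except for at most one $D_k$, in which we place the root at a vertex of degree three. Merging $w$ with a vertex of $C$ gives a fan rooted at the merged vertex.

In rank at least two, the quotient has at most four vertices, so it is a fan cactus unless it is $K_4$. By Lemma 4, a partition with quotient $K_4$ and nonzero coefficient would be a crossing of $C_6$ or $D_6$. But such a crossing leaves a vertex of degree two unmerged. This proves the first claim.

We turn to the table. All quotients of $K_2,C_3,C_4,C_5$ are cacti, and the only proper quotient of $D_4$ is a triangle. A rooted $D_k$ is a fan exactly when its root has degree three. This gives the first three rows.

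For the fourth row, let $b'$ be the other vertex of degree three, and let $a\ne b'$ be the other neighbor of $b$ on $C$. Then $B/wa$ is $C$ with the chord $ab'$. In this graph $b$ has degree two, so it is not an admissible root.

For $C_6$, the quotients of rank at most one are cacti. Label the cycle $u_0,\dots,u_5$ with $b=u_0$. The crossing $u_1u_4|u_3u_5$ gives a diamond in which $b$ has degree two. Any inadmissible quotient of rank two has four vertices and is not a cactus, so it is a block. The last claim now follows from Lemma 4 and (3). ∎

### D.3 Proof of Theorem 2

**Part i).** Necessity is Lemma 6. For $k\le5$, every quotient of $C_k$ is a cactus with at most $k$ vertices. So for $F\in\mathcal M^{\min\{r+2,5\}}$, all terms of (4) lie in $\mathcal M^{r+2}$, and Proposition 1 applies.

**Part ii).** By Lemma 6, we may assume that all blocks of $F$ lie in $\mathcal E$ and have at most $r+2$ vertices. Put
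$$\rho=\min\big(d(B_1,b_1)+d(B_2,b_2)\big),\qquad b_1=g_{B_1}(B_2),\quad b_2=g_{B_2}(B_1).$$
The minimum is over pairs of distinct blocks in a common component, and is $\infty$ if there are none. Apply Lemma 1 with the pairs of finite defect marked. By Lemma 7, the condition in the theorem is equivalent to $\rho=\infty$.

Consider a tuple $\boldsymbol\sigma$ with nonzero coefficient in (4). We claim:

> (∗) $F/\boldsymbol\sigma\notin\mathcal T(\mathcal F_r)$ if and only if, for some pair $B_1,B_2$ as above, neither $(B_1/\sigma_{B_1},b_1)$ nor $(B_2/\sigma_{B_2},b_2)$ is admissible.

Each $B/\sigma_B$ lies in $\mathcal T(\mathcal F_r)$ by Lemma 7. By Lemma 2, the only possible obstruction is therefore a clash between blocks $Q_1\subseteq B_1/\sigma_{B_1}$ and $Q_2\subseteq B_2/\sigma_{B_2}$ with $B_1\ne B_2$. The path between them in the block forest passes through the images of $b_1$ and $b_2$. So they clash exactly when $(Q_i,g_{Q_i}(b_i))\notin\mathcal F_r$ for both $i$. This proves (∗).

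If $\rho=\infty$, then all nonzero terms of (4) lie in $\mathcal T(\mathcal F_r)$ by (∗), and $F$ is counted.

Let $\rho<\infty$. By (∗), every nonzero term outside $\mathcal T(\mathcal F_r)$ has total rank at least $\rho$, and some such term has total rank exactly $\rho$. Let $F^*$ be its quotient. Consider any nonzero term with $F/\boldsymbol\sigma\cong F^*$. Its total rank is $|F|-|F^*|=\rho$. By (∗) and the minimality of $\rho$, the tuple $\boldsymbol\sigma$ attains the defects on two blocks $B_1,B_2$ and is trivial elsewhere.

By Lemma 7, its coefficient is $(-1)^j$, where $j$ is the number of copies of $C_6$ among $B_1,B_2$. Proper quotients of graphs in $\mathcal E$ have at most five vertices. Hence $j$ equals the number of $C_6$-blocks of $F$ minus that of $F^*$, which does not depend on $\boldsymbol\sigma$.

All terms with quotient $F^*$ thus have the same sign, and $\operatorname{blk}(F^*,\cdot)$ has a nonzero total coefficient. By Theorem 1, $F$ is not counted. ∎

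*Proof of Corollary 2.* Parts i) and ii) can be read off from Theorem 2. For iii), let $\mathcal B$ consist of the rooted edge and all rooted Hamiltonian graphs on at most $r+2$ vertices. By inclusion-exclusion as in Section 4, the enriched test is no stronger than $\mathcal B$-WL. The proof of Lemma 6 gives a non-Hamiltonian block with nonzero coefficient for $C_\ell$. Apply Lemma 5. ∎

**Example 1.** Fix $r$, and let $m=\max\{r+2,6\}$. Apply (U1) to one diamond and five edges to obtain $G$. Apply it to one 4-cycle and two triangles to obtain $H$. Both profiles have $y_{K_2}=20$, $y_{C_3}=12$ and $y_{C_4}=8$. The only other nonzero entry is $y_{D_4}=4$ in $G$. So the graphs are $r$-ℓWL equivalent.

Nine of the fifteen crossings of $C_6$ give a diamond, namely those whose two unmerged vertices are non-adjacent. Thus $y_{D_4}$ enters $W_{C_6}$ only through the term $-9y_{D_4}$. By (5),
$$\hom(C_6,H)-\hom(C_6,G)=36\,|G| .$$

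## E Appendix for Section 5.4

### E.1 Approximation for Cactus Graphs

**Lemma 8.** *There is a set $\Sigma_k$ of at most $4^k$ partitions of $C_k$, all with cactus quotients, such that every partition $\pi$ of $C_k$ satisfies $\sigma\preceq\pi$ for some $\sigma\in\Sigma_k$.*

*Proof.* Given $\pi$, traverse the cycle $u_0,u_1,\dots,u_k=u_0$ with a stack that initially holds $u_0$. At step $i$, check whether some entry $u_j$ lies in the same part of $\pi$ as $u_i$. If so, merge $u_i$ with $u_j$ and pop all entries above $u_j$. Otherwise push $u_i$. Let $\sigma$ be the partition formed by these merges.

The stack always forms a path whose vertices lie in distinct parts of $\pi$. Popping $q$ entries closes an edge if $q=1$, and a cycle on $q+1$ vertices otherwise. Popped entries are never used again, so this edge or cycle is a block of $C_k/\sigma$. The last step pops everything above $u_0$. Hence $C_k/\sigma$ is a cactus and $\sigma\preceq\pi$.

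The partition $\sigma$ is determined by the numbers of entries popped in the $k$ steps. These numbers sum to less than $k$, so there are at most $\binom{2k}{k}\le4^k$ possibilities. ∎

*Proof of Theorem 3, first claim.* Let $F\in\mathcal M^{r+2}$. Put $A=\sum_{\boldsymbol\sigma}\operatorname{blk}(F/\boldsymbol\sigma,\cdot)$, where $\sigma_B$ ranges over $\Sigma_{|B|}$ for each cycle $B$ and is trivial for each bridge. Each homomorphism from $F$ is counted at least once and at most $4^{e(F)}$ times. All quotients lie in $\mathcal M^{r+2}$, so $r$-ℓWL determines $A$. For equivalent $G,H$ we obtain
$$\hom(F,G)\le A(G)=A(H)\le4^{e(F)}\hom(F,H).\qquad∎$$

### E.2 Inapproximability for All Other Graphs

We use dense pieces in (U2). The next lemma turns asymptotically equal cycle counts into equal ones. Put $\mathbf u(s)=\big(\binom s1,\dots,\binom sd\big)$.

**Lemma 9.** *For every $d$ there is a constant $C$ with the following property. If $\eta\ge2$ is an integer and $z\in\mathbb Z^d$ satisfies $|z_j|\le\eta^j$ for all $j$, then $z$ is a sum of at most $C$ vectors $\pm\mathbf u(s)$ with integers $0\le s\le C\eta$.*

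*Proof.* For integers $h_1,\dots,h_j\in[0,\eta]$, consider the iterated difference
$$\sum_{I\subseteq\{1,\dots,j\}}(-1)^{j-|I|}\,\mathbf u\Big(\sum_{i\in I}h_i\Big).$$
Its coordinates below $j$ vanish, its $j$-th coordinate is $h_1\cdots h_j$, and its $i$-th coordinate is $O_d(\eta^i)$ for $i>j$. By base-$\eta$ expansion, each integer in $[0,\eta^j]$ is a sum of at most $j$ such products.

So we can clear the coordinates $j=1,\dots,d$ in turn. After each step, multiplying $\eta$ by a constant depending on $d$ restores the bounds on the remaining coordinates. ∎

*Proof of Theorem 3, second claim.* Put $L=r+2$ and $m=\max\{|F|,L,3\}$. Consider pairs of uniform graphs $G_n,H_n$ of equal order, with profiles
$$(\lambda_B+o(1))\,n^{|B|-1}\qquad\text{and}\qquad(\lambda'_B+o(1))\,n^{|B|-1}$$
as $n\to\infty$, where all $\lambda_B,\lambda'_B$ are positive. By (1), a proper quotient of $B$ contributes $O(n^{|B|-2})$ to $W_B$. So (5) gives

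$$\frac{\hom(F,G_n)}{\hom(F,H_n)}\longrightarrow\prod_{B\text{ block of }F}\frac{\lambda_B}{\lambda'_B}.\tag{7}$$

For each large integer $R$, we construct $r$-ℓWL equivalent pairs for which this limit is at least a fixed positive multiple of $R$. Note that in (U2) the clique $K_{s+1}$ contributes $(|B|-1)!\binom{s}{|B|-1}$ to $y_B$. This is a monic polynomial in $s$ of degree $|B|-1$. Since $F\notin\mathcal M^L$, one of the following two cases holds.

**Case 1: some block of $F$ has more than $L$ vertices.** Newton's interpolation formula gives integers $a_0,\dots,a_{L-1}$, independent of $n$ and of size $O_L(R^{L-1})$, such that
$$f(Rn)=\sum_{i<L}a_if(in)$$
for every polynomial $f$ of degree less than $L$. Build $G_n$ by (U2) from $K_{Rn+1}$ and $-a_i$ copies of $K_{in+1}$ for each $a_i<0$. Build $H_n$ from $a_i$ copies of $K_{in+1}$ for each $a_i>0$.

The profiles agree on all blocks with at most $L$ vertices, so the graphs are equivalent. For these blocks, $\lambda_B=\lambda'_B>0$. In particular, $a_i>0$ for some $i\ge1$, so all $\lambda'_B$ are positive. For $|B|>L$ we have $\lambda_B\ge R^L$ and $\lambda'_B=O_m(R^{L-1})$. So the limit (7) grows at least linearly in $R$.

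**Case 2: some block $B$ of $F$ has $e(B)>|B|$.** Let $X_q$ be the categorical product of $\lceil q\ln R\rceil$ copies of $K_q$. It is vertex-transitive. Homomorphism counts are multiplicative over categorical products, and $\hom(B,K_q)=q^{|B|}\big(1-e(B)/q+O(q^{-2})\big)$. Non-injective maps are negligible, so every fixed block $B$ satisfies
$$\operatorname{sub}(B,X_q)=\big(R^{-e(B)}+o(1)\big)|X_q|^{|B|}\qquad(q\to\infty).$$

Put $n=\lfloor|X_q|/R\rfloor$. Let the first list consist of $m!$ copies of $K_{n+1}$, and the second of $m!\,R$ copies of $X_q$. Their profiles in (U2) have
$$\lambda_B=m!,\qquad\lambda'_B=m!\,R^{|B|-e(B)}.$$
These constants agree on cycles, and all entries of both profiles are divisible by $m!$. So for $3\le k\le m$, the profiles differ at $C_k$ by $(k-1)!\,z_{k-1}$, where $z_{k-1}$ is an integer of size $o(n^{k-1})$.

Apply Lemma 9 with $d=m-1$, $z_1=0$ and $\eta=o(n)$. It gives a bounded number of cliques of order $o(n)$. Adding each to one of the two lists, according to its sign, makes all cycle entries equal. This changes no $\lambda_B$ or $\lambda'_B$. Finally, add $O(n)$ copies of $K_2$ to one list so that the entries $y_{K_2}$ agree. This changes no other entry.

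The resulting uniform graphs are $r$-ℓWL equivalent. The limit (7) is the product of $R^{e(B)-|B|}$ over the 2-connected blocks of $F$. Every exponent is nonnegative and at least one is positive, so the limit is at least $R$. ∎
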